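\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{KKT Points of General Constrained Matrix Models\\ in $\cO(1/\epsilon^2)$ Matrix Factorizations}
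\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garner, Lerman and Zhang introduced a matrix optimization model with general coordinate and spectral constraints. They showed that an $(\epsilon,\epsilon)$-approximate KKT point of a factorized reformulation is found in $\cO(1/\epsilon^2)$ iterations, given exact projections onto the nonconvex feasible set. When eigenvalues repeat, such a point can be far from stationary for the matrix problem. We compute an approximate KKT point of the matrix problem itself with $\cO(1/\epsilon^2)$ eigenvalue or singular value decompositions in total, and without projecting onto the feasible set. Our guarantee implies theirs for every factorization of the output. It needs only locally Lipschitz gradients and the LICQ on a bounded level set, and a weaker qualification suffices for linear spectral constraints. The number of evaluations of the problem data can be lowered to $o(1/\epsilon^2)$ under their smoothness assumptions, and to $\cO(\epsilon^{-(q+1)/q})$ when $q$-th derivatives are Lipschitz. If the LICQ is relaxed to the Mangasarian--Fromovitz condition, obtaining our guarantee becomes NP-hard.
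\end{abstract}

\section{Introduction}
Many matrix problems restrict both the entries of a matrix and its spectrum. Semidefinite programming, low-rank completion and inverse eigenvalue problems are familiar cases. Garner, Lerman and Zhang \cite{GLZ} gathered them in the model
\begin{equation}\label{eq:matrix}
\min\; F(X)\quad\text{s.t.}\quad G(X)=0,\quad H(X)\le 0,\quad g(\sigma(X))\le 0,\quad X\in\bS .
\end{equation}
In this paper $\bS$ is either the space of real symmetric $n\times n$ matrices or $\R^{m\times n}$ with $m\ge n$. The vector $\sigma(X)\in\R^n$ lists the eigenvalues in the first case and the singular values in the second, in descending order.

The method of \cite{GLZ} optimizes over the factors of $X$. Its main theorem says that an $(\epsilon,\epsilon)$-approximate KKT point of the factorized model is reached in $\cO(1/\epsilon^2)$ iterations. The hypotheses include $C^2$ objectives, $C^3$ constraints, the linear independence constraint qualification (LICQ) and three uniform error bounds. Every iteration projects exactly onto the feasible set or a slice of it. This leaves open whether the same rate is possible for \eqref{eq:matrix} itself, and whether it is possible when all the work is counted.

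Other results address parts of these questions. Without coordinate constraints, projection onto a spectral set reduces to a problem in $\R^n$ \cite{Gowda,GLZ0,IL}. Projected gradient descent reaches strong forms of stationarity on any closed set \cite{OW}, but it must project onto the whole feasible set. The augmented Lagrangian method of \cite{JKMW} avoids this and gives the weaker Mordukhovich stationarity in the limit. Closest to our approach is the work of Xiao, Tang, Wang and Toh. They use explicit tangent mappings and nondegeneracy to build exact penalties over convex sets \cite{XTWT} and to solve feasibility problems over nonconvex sets \cite{XWTT}. An exact penalty for bounded-rank matrices with equality constraints appears in \cite{rank}, and intersections of smooth manifolds are treated in \cite{YGY}.

For smooth inequality constraints under the LICQ, Jiang et al.\ \cite{LUR} obtain $\cO(\epsilon^{-2})$ total work, and $\cO(\epsilon^{-7/4})$ with Lipschitz Hessians. Their residual is weaker than that of \cite{GLZ}: for $\min_{x\ge0}x^2/2$ it accepts $x=\sqrt\epsilon$. Their theory also does not cover the nonsmooth constraint $g(\sigma(X))\le0$.

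We answer both questions affirmatively. In $\cO(1/\epsilon^2)$ closed-form steps, followed by a linearly convergent restoration of feasibility, our method finds a feasible $X$ and multipliers which certify that
\begin{equation}\label{eq:primal}
F(Y)\;\ge\;F(X)-\epsilon^2-\Lambda\|Y-X\|^2\qquad\text{for every feasible }Y .
\end{equation}
The constant $\Lambda$ does not depend on $\epsilon$, and $X$ may have repeated eigenvalues. Every factorization of $X$ also satisfies the conclusion of the theorem in \cite{GLZ}. No error bounds are assumed and locally Lipschitz gradients suffice (Theorem~\ref{thm:matrix}). For smoother data, the exponent in the number of evaluations falls below two (Theorem~\ref{thm:eval}). Appendix~\ref{sec:hard} shows that the constraint qualification cannot be relaxed to the Mangasarian--Fromovitz condition (MFCQ) unless $\mathrm P=\mathrm{NP}$.

\begin{remark}
Two differences from \cite{GLZ} should be kept in mind. We ask for the LICQ on the initial level set, whereas \cite{GLZ} asks for it at the iterates. The two agree when the latter is required for every starting point in that set. Also, our intermediate iterates are only nearly feasible, although feasibility can be restored after any round at logarithmic cost.
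\end{remark}

\section{Motivating Examples}
Matrices in $\bS$ carry the Frobenius norm, and linear maps carry the operator norm. Let $\cG$ be the orthogonal group acting by $Q\cdot X=QXQ^\top$ in the symmetric case. In the rectangular case, let it be the group of orthogonal pairs acting by $(U,V)\cdot X=UXV^\top$. We call $Q\in\cG$ a \emph{frame} of $X$ if $X=Q\cdot\Diag\sigma(X)$.

Put $\gamma_k(y)=y_k-y_{k+1}$ for $k<n$. Put $\gamma_n(y)=y_n$ in the rectangular case and $\gamma_n\equiv1$ in the symmetric case. The range of $\sigma$ is $D=\{y:\gamma_k(y)\ge0\text{ for all }k\}$. The \emph{decomposed model} of \cite{GLZ} substitutes $Q\cdot\Diag y$ for $X$ and $y$ for $\sigma(X)$ in \eqref{eq:matrix}. It is posed over $(Q,y)\in\cG\times\R^n$ and includes the ordering constraints $-\gamma_k(y)\le0$.

\subsection{A False Solution of a Convex Problem}
Minimize $F(X)=\frac12\|X-\Diag(-1,1)\|^2$ over all symmetric $2\times2$ matrices. If $Q$ is the rotation by $\phi$, the decomposed model is
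\[
\min\;1+\tfrac12\|y\|^2+(y_1-y_2)\cos2\phi\quad\text{s.t.}\quad y_1\ge y_2 .
\]
Every point with $y=0$ and $|\phi|<\pi/4$ is a local minimizer satisfying the LICQ, yet $\nabla F(0)\ne0$. So even local minimality in the decomposed model does not give stationarity in \eqref{eq:matrix}. This is consistent with \cite{GLZ}, which matches local minimizers only for simple spectra. See \cite{LKB} for a general study of such effects.

\subsection{Max-Cut Relaxations}\label{sec:maxcut}
Consider the constraints $X_{ii}=1$ for all $i$ and $\sigma_n(X)\ge0$ on symmetric matrices, with $n\ge2$. At $X=I$ all derivatives with respect to $Q$ vanish. The $2n-1$ active constraints of the decomposed model then have gradients in an $n$-dimensional space, so the LICQ fails. The failure comes entirely from the factorization. Proposition~\ref{prop:affine} gives a qualification that holds at every feasible point of this example, even after a rank bound $\sigma_{r+1}(X)\le0$ is added.

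\section{An Equivalent Reformulation}
We keep $X$ as a variable and attach its spectrum to it, using the closed set
\[
\Gamma=\{(X,y)\in\bS\times\R^n:\ y=\sigma(X)\}.
\]
The trace inequalities of Fan and von Neumann state that
\begin{equation}\label{eq:fan}
\ip XY\le\ip{\sigma(X)}{\sigma(Y)},\qquad\text{equivalently}\qquad\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|.
\end{equation}
Thus $X\mapsto(X,\sigma(X))$ is bi-Lipschitz and creates no new local minimizers. The set $\Gamma$ is neither convex nor smooth, but it has two useful properties. The first follows from the transfer argument used for spectral sets and cones in \cite{Gowda,GLZ0,IL,CB}.

\begin{lemma}\label{lem:proj}
Let $(Z,a)\in\bS\times\R^n$, let $Q$ be a frame of $Z$, and let $y$ be the projection of $(\sigma(Z)+a)/2$ onto $D$. Then $(Q\cdot\Diag y,\,y)$ is a nearest point of $\Gamma$ to $(Z,a)$.
\end{lemma}
\begin{proof}
By \eqref{eq:fan}, the squared distance from $(X,y')\in\Gamma$ to $(Z,a)$ is at least $\|y'-\sigma(Z)\|^2+\|y'-a\|^2$, with equality if $X=Q\cdot\Diag y'$. This expression is minimized over $D$ at $y$.
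\end{proof}

Projection onto $D$ is an isotonic regression and takes $\cO(n)$ operations. The second property concerns $P_k=Q\cdot\Diag\mathbf 1_k$, where $Q$ is a frame of $X$ and $\mathbf 1_k$ consists of $k$ ones followed by zeros. These matrices jump where eigenvalues meet. Weighting them by the gaps removes the jump, in the spirit of the Davis--Kahan theorem.

\begin{lemma}\label{lem:gap}
The matrix $\gamma_k(\sigma(X))P_k$ does not depend on the frame and is a $(2+\sqrt{2n})$-Lipschitz function of $X$.
\end{lemma}
\begin{proof}
Take $X,X'$ with frames $Q,Q'$, and use primes for the quantities belonging to $X'$. Let $\tilde X=Q'\cdot\Diag\sigma(X)$. By \eqref{eq:fan}, $\|X-\tilde X\|\le2\|X-X'\|$. Moreover $X-\tilde X=\sum_k\gamma_k(P_k-P_k')$, where in the symmetric case we use $P_n=P_n'=I$. Again by \eqref{eq:fan},
\[
\ip{P_k-P_k'}{P_l-P_l'}=2\min\{k,l\}-\ip{P_k}{P_l'}-\ip{P_k'}{P_l}\ge0 .
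\]
Hence $\gamma_k\|P_k-P_k'\|\le\|X-\tilde X\|\le2\|X-X'\|$. Adding $|\gamma_k-\gamma_k'|\,\|P_k'\|\le\sqrt{2n}\|X-X'\|$ gives the Lipschitz bound. The case $X=X'$ gives independence of the frame.
\end{proof}

\section{A General Model over a Closed Set}
Let $\cK$ be a closed subset of a Euclidean space $\cE$, and let $\Pi(a)$ be the set of points of $\cK$ nearest to $a$. We study
\begin{equation}\label{eq:general}
\min\;f(z)\quad\text{s.t.}\quad c(z)=0,\quad z\in\cK,
\end{equation}
where $f:\cE\to\R$ and $c:\cE\to\R^p$ have locally Lipschitz derivatives. Write $J(z)$ for the Jacobian of $c$ and $L(z,u)=f(z)+\ip u{c(z)}$. Gradients of $L$ are taken in $z$. We use three instances, in which $s$ is a vector of slack variables.
\begin{enumerate}
\item[(I)] \emph{The matrix model.} Here $z=(X,y,s)$, $\cK=\Gamma\times\{s\ge0\}$, $f=F(X)$ and $c=\big(G(X),\,(H(X),g(y))+s\big)$.
\item[(II)] \emph{The matrix model with affine $g$.} Here $z=(X,s)$, $\cK=\{X:g(\sigma(X))\le0\}\times\{s\ge0\}$, $f=F(X)$ and $c=(G(X),H(X)+s)$. By the argument of Lemma~\ref{lem:proj}, a projection costs one factorization and one projection onto the polyhedron $\{y\in D:g(y)\le0\}$.
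\item[(III)] \emph{The block manifold model of \cite{GLZ}.} This minimizes $f(x,y)$ subject to $\hat c(x,y)=0$, $g(y)\le0$ and $x\in\cM$, where we take $\cM$ to be a compact smooth embedded submanifold. Here $z=(x,y,s)$, $\cK=\cM\times\R^n\times\{s\ge0\}$ and $c=(\hat c(x,y),g(y)+s)$.
\end{enumerate}

\subsection{Nondegeneracy}
For $z\in\cK$, expanding squares shows that
\begin{equation}\label{eq:normal}
z\in\Pi(z+\nu)\quad\Longleftrightarrow\quad\ip\nu{z'-z}\le\tfrac12\|z'-z\|^2\ \text{ for all }z'\in\cK .
\end{equation}
Nonnegative multiples of such vectors $\nu$ are the \emph{proximal normals} at $z$. They are orthogonal to the velocity of any two-sided curve in $\cK$ through $z$.

\begin{definition}
A tangent field near $\bar z\in\cK$ is a Lipschitz map $b$ from a neighborhood of $\bar z$ in $\cK$ to $\cE$ such that $b(z)$ is orthogonal to all proximal normals at $z$. A feasible point $\bar z$ is nondegenerate if the vectors $J(\bar z)b(\bar z)$, over all such fields, span $\R^p$.
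\end{definition}

These fields play the role of the projective mappings in \cite{XTWT,XWTT}. Our algorithm never evaluates them, so we only need them to exist.

\begin{proposition}\label{prop:licq}
A feasible point of (I) is nondegenerate if the decomposed model satisfies the LICQ at $(Q,\sigma(X))$ for some frame $Q$. A feasible point of (III) is nondegenerate if the block manifold model satisfies the LICQ there.
\end{proposition}
\begin{proof}
For (I), let $\Omega$ run over an orthonormal basis of the Lie algebra of $\cG$, and consider
\begin{equation}\label{eq:fields}
(\Omega\cdot X,0,0),\qquad\gamma_k(y)\,(P_k,\mathbf 1_k,0),\qquad(0,0,s_je_j).
\end{equation}
These maps are Lipschitz by Lemma~\ref{lem:gap}. They are velocities of curves in $\cK$ which rotate the frame, rescale one gap (or shift all eigenvalues), and rescale one slack. So they are tangent fields.

With $\dot y_{n+1}=0$ we have $\dot y=\sum_k(\dot y_k-\dot y_{k+1})\mathbf 1_k$. The values of the fields therefore span all velocities of $(Q\cdot\Diag y,y,s)$ that leave the active ordering constraints and the zero slacks unchanged. By the LICQ, such a velocity can give arbitrary derivatives to $G$ and to the active components of $H$ and $g$. The positive slacks control the other components of $c$.

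For (III), argue in the same way with the projections of the coordinate vectors onto the tangent spaces of $\cM$, the coordinate vectors of $y$, and the fields $s_je_j$.
\end{proof}

\begin{remark}
For $C^\infty$ constraints and almost every choice of their right-hand sides, the LICQ holds at all feasible points of the decomposed model. As in \cite{SR}, apply Sard's theorem to $G$ together with each subset of the components of $(H,g)$, on each manifold obtained by making some ordering constraints equalities.
\end{remark}

\subsection{Linear Spectral Constraints}
For affine $g$ the ordering constraints can be left out of the qualification. Define
\[
\cN(X)=\operatorname{span}\{Q\cdot\Diag\nabla g_j:\ Q\text{ is a frame of }X,\ g_j(\sigma(X))=0\}.
\]
We say that \emph{condition} (N) holds at $X$ if the gradients of the components of $G$ and of the active components of $H$ are linearly independent modulo $\cN(X)$. For semidefinite programs this is primal nondegeneracy \cite{AHO}.

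The LICQ implies (N). Indeed, by the frame independence in Lemma~\ref{lem:gap}, those velocities in the last proof which also fix the active $g_j$ have $\dot X\in\cN(X)^\perp$. The converse fails. In Section~\ref{sec:maxcut}, with or without the rank bound, every $W\in\cN(X)$ satisfies $WX=0$, while $\Diag(u)X=0$ forces $u=0$. So (N) holds there at every feasible point.

\begin{proposition}\label{prop:affine}
A feasible point of (II) is nondegenerate if its matrix $\bar X$ satisfies (N).
\end{proposition}
\begin{proof}
Let $\cV$ be the orthogonal complement of the space of all $\Omega\cdot\bar X$. It consists of the $Y\in\bS$ for which $Y\bar X^\top$ and $\bar X^\top Y$ are symmetric. In any frame of $\bar X$, these are the block diagonal matrices with one symmetric block for each distinct entry of $\sigma(\bar X)$. The one exception is the block of a zero singular value, which is an arbitrary rectangular matrix. In particular $\bar X\in\cV$ and $\cN(\bar X)\subseteq\cV$. Factorizing block by block shows that every $Y\in\cV$ near $\bar X$ shares a frame with $\bar X$.

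Let $g_j$ be active. The function $g_j\circ\sigma$ is Lipschitz on $\cV$. For almost every $Y\in\cV$, the entries of $\sigma(Y)$ are distinct and nonzero, because the exceptions are zeros of a polynomial that does not vanish identically on $\cV$. At such $Y$ the gradient of $g_j\circ\sigma$ is $Q\cdot\Diag\nabla g_j$, for any frame $Q$ of $Y$. Near $\bar X$ this lies in $\cN(\bar X)$. Consequently, on a ball of $\cV$ about $\bar X$, the function is constant along every direction $E\in\cV\cap\cN(\bar X)^\perp$.

Choose a subspace $\mathfrak m$ of the Lie algebra that $\Omega\mapsto\Omega\cdot\bar X$ maps bijectively onto $\cV^\perp$. By the inverse function theorem, $(\Omega,Y)\mapsto e^\Omega\cdot Y$ gives smooth coordinates $\mathfrak m\times\cV$ on $\bS$ near $\bar X$. In these coordinates the active functions $g_j\circ\sigma$ are constant along $\mathfrak m\times(\cV\cap\cN(\bar X)^\perp)$, and the inactive ones stay negative. Constant vector fields in those directions are therefore tangent fields. Their values at $\bar X$ span $\cV^\perp+(\cV\cap\cN(\bar X)^\perp)=\cN(\bar X)^\perp$. Together with the fields $s_je_j$, they give nondegeneracy by (N).
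\end{proof}

\section{Approximate KKT Points}
We first recall the notion used in \cite{GLZ} for smooth models over a manifold.

\begin{definition}[\cite{GLZ}]\label{def:old}
At a feasible point, call a tangent vector $\delta$-admissible if its norm is at most one, the equality constraints have derivative zero along it, and every inequality constraint with value in $[-\delta,0]$ has nonpositive derivative along it. The point is a $(\delta,\epsilon)$-approximate KKT point if the objective has derivative at least $-\epsilon$ along all $\delta$-admissible vectors.
\end{definition}

Our notion compares $z$ with all of $\cK$, and hence with all frames at once.

\begin{definition}\label{def:new}
A feasible point $z$ of \eqref{eq:general} is a $(\Lambda,\epsilon)$-proximal KKT point with multiplier $u$ if
\begin{equation}\label{eq:cert}
\ip{\nabla L(z,u)}{z'-z}\ge-\epsilon^2-\Lambda\|z'-z\|^2\qquad\text{for all }z'\in\cK .
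\end{equation}
\end{definition}

One projection checks \eqref{eq:cert}, since the worst $z'$ lies in $\Pi(z-\nabla L(z,u)/(2\Lambda))$. Without constraints the condition reads $\|\nabla f(z)\|\le2\sqrt\Lambda\,\epsilon$. For $\epsilon=0$ it makes $-\nabla L(z,u)$ a proximal normal. For fixed $\Lambda$ it is preserved under limits of $(z,u,\epsilon)$.

\begin{proposition}\label{prop:implies}
Fix $\Lambda$ and a bound on $\|z\|$ and $\|u\|$. There is $C\ge1$ such that the following holds for all $\epsilon\in(0,1]$ and all $(\Lambda,\epsilon)$-proximal KKT points within that bound. In (I) and (II), $(Q,\sigma(X))$ is a $(C\epsilon,C\epsilon)$-approximate KKT point of the decomposed model for every frame $Q$ of $X$. In (III), $(x,y)$ is such a point of the block manifold model.
\end{proposition}
\begin{proof}
Let $C_0$ bound the gradient norms of all inequality constraints at the points in question, and take a $C_0\epsilon$-admissible vector. With this initial velocity, move $Q$ (or $x$) along a geodesic and $y$ along a line. Move each slack linearly, at minus the initial rate of its constraint. This defines a curve $z(t)$ with $J(z)\dot z(0)=0$ and $z(t)=z+t\dot z(0)+\cO(t^2)$. The constant in the remainder and the norm of $\dot z(0)$ are uniformly bounded.

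The slacks, the gaps $\gamma_k(y)$ in (I) and (II), and the values $-g_j(y)$ in (II) are affine in $t$. Each is either nondecreasing, or starts above $C_0\epsilon$ and decreases at rate at most $C_0$. Thus $z(\epsilon)\in\cK$. Taking $z'=z(\epsilon)$ in \eqref{eq:cert} gives $\epsilon\ip{\nabla f(z)}{\dot z(0)}\ge-C_1\epsilon^2$ for a uniform $C_1$. Increasing $\delta$ only removes admissible vectors, so $C=\max\{1,C_0,C_1\}$ works.
\end{proof}

\section{Algorithm}
Algorithm~\ref{alg} accesses $\cK$ only through $\Pi$, and any nearest point may be used. It has two phases. The first is a proximal augmented Lagrangian method whose penalty does not depend on $\epsilon$. Xie and Wright \cite{XW} analyzed this kind of method for $\cK=\cE$, and we borrow the form of their potential function. We write $L_\rho(z,u)=L(z,u)+\frac\rho2\|c(z)\|^2$. The tolerances in steps 2 and 3 are needed only for Theorem~\ref{thm:eval}; exact values may always be used.

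\begin{algorithm}[ht]
\caption{Multiplier and restoration phases for \eqref{eq:general}}\label{alg}
\textbf{Input:} a feasible point $w^0$, a tolerance $\epsilon\in(0,1]$ and a constant $M\ge10$.

Set $\rho=M^8$, $\alpha=M^{11}$, $\tau=\epsilon/M^4$, $u^0=0$ and $\delta_{-1}=1$.

\smallskip
\textbf{Multiplier phase.} For rounds $k=0,1,\dots$:
\begin{enumerate}
\item Set $z=w^k$ and $\Psi_k(\cdot)=L_\rho(\cdot,u^k)+\frac12\|\cdot-w^k\|^2$.
\item Take $d$ with $\|d-\nabla\Psi_k(z)\|\le\tau/8$ and $z^+\in\Pi(z-d/\alpha)$. If $\alpha\|z^+-z\|>\tau$, set $z=z^+$ and repeat this step.
\item Set $w^{k+1}=z^+$, $\nu^{k+1}=z-d/\alpha-z^+$ and $\delta_k=\|w^{k+1}-w^k\|$. Take $u^{k+1}$ within $\tau/(8M)$ of $u^k+\rho c(w^{k+1})$.
\item If $\max\{\delta_k,\delta_{k-1}\}\le\tau$, end the phase with $(w,u,\nu)=(w^{k+1},u^{k+1},\nu^{k+1})$.
\end{enumerate}
\textbf{Restoration phase.} Set $z=w$, $R=M^3\|c(w)\|$ and $\ell(\cdot)=\|\cdot-w\|^2-\ip\nu{\cdot-w}$. While $c(z)\ne0$:
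\begin{enumerate}
\item[5.] Set $r=\|c(z)\|$, $t=r/(R^2-\ell(z))$ and $h(\cdot)=\frac12\|c(\cdot)\|^2+rt\,\ell(\cdot)$.
\item[6.] Replace $z$ by a point of $\Pi\big(z-\nabla h(z)/(2M^2)\big)$.
\end{enumerate}
\textbf{Output:} $u$ and the limit $z^*$ of the restoration iterates.
\end{algorithm}

The first phase ends with a constraint violation of order $\epsilon$. An arbitrary correction of that size could raise the objective by order $\epsilon$, whereas \eqref{eq:cert} allows only $\epsilon^2$. The second phase therefore keeps $\ell$ below a budget $R^2$ of order $\epsilon^2$. It does so by reducing the ratio $t$ of the violation to the unused budget, in the manner of Dinkelbach's method for fractional programs \cite{Dink}.

\section{Convergence Analysis}
Let $f_0=f(w^0)$ and $\cL=\{z\in\cK:c(z)=0,\ f(z)\le f_0\}$. The lemmas below use the following assumptions.

\begin{assumption}\label{a:smooth}
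The maps $\nabla f$ and $J$ are locally Lipschitz.
\end{assumption}
\begin{assumption}\label{a:nondeg}
The set $\cL$ is bounded and all of its points are nondegenerate.
\end{assumption}

We collect all constants in a single number $M$, and make no attempt to optimize its powers.

\begin{lemma}\label{lem:const}
There is a compact set $\cT$ with $\cL\subseteq\cT\subseteq\cK$ such that, for every sufficiently large $M\ge10$, the following hold with $\cU=\{z:\dist(z,\cT)\le1/M\}$.
\begin{enumerate}
\item[(a)] On $\cU$, the maps $\nabla f$ and $J$ are bounded by $M$ and $M$-Lipschitz, and $f\ge f_0-M$.
\item[(b)] For $z\in\cK\cap\cU$ there are linear maps $B(z):\R^p\to\cE$, bounded by $M$ and $M$-Lipschitz in $z$, such that $J(z)B(z)=I$ and $B(z)^*v=0$ for all proximal normals $v$ at $z$.
\item[(c)] If $z\in\cK\cap\cU$, $f(z)\le f_0+1/M$ and $\|c(z)\|\le1/M$, then $z\in\cT$.
\end{enumerate}
\end{lemma}
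\begin{proof}
Near a point of $\cL$, choose $p$ tangent fields forming the columns of a map $V$ with $JV$ invertible. Then $V(JV)^{-1}$ satisfies the two identities in (b). These identities survive convex combinations. A smooth partition of unity therefore gives a locally Lipschitz $B$ satisfying them on $\cK\cap O$, for an open set $O\supseteq\cL$.

Choose $a>0$ so that the compact set $\{z:\dist(z,\cL)\le2a\}$ lies in $O$, and put $\cT=\{z\in\cK:\dist(z,\cL)\le a\}$. Locally Lipschitz maps are bounded and Lipschitz on compact sets, which gives (a) and (b). If (c) failed for arbitrarily large $M$, the offending points would accumulate at a point of $\cL$ while staying at distance more than $a$ from $\cL$.
\end{proof}

From now on Algorithm~\ref{alg} is run with such an $M$.

\begin{remark}\label{rem:poly}
In (I) the constant can be made quantitative. Let $V(z)$ have the fields \eqref{eq:fields} as columns. Suppose $\cT=\{z\in\cK:f(z)\le f_0+\delta,\ \|c(z)\|\le\delta\}$ lies in the ball of radius $a$ about $0$, and the $p$-th singular value of $JV$ is at least $\delta$ on $\cT$. Then $B=V(JV)^\dagger$ may be used. By Lemma~\ref{lem:gap}, $M$ is polynomial in the dimensions, $a$, $1/\delta$, and the bounds and Lipschitz constants of $\nabla f$ and $J$ on the ball of radius $a+1$. No lower bound on the spectral gaps is required.
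\end{remark}

\subsection{Multiplier Phase}
The normals to $\cK$ may change abruptly from one iterate to the next, but the multipliers cannot. To see this, put $\hat u(z)=-B(z)^*\nabla f(z)$. This map is bounded by $M^2$ and is $2M^2$-Lipschitz on $\cK\cap\cU$. For any $u$ and any proximal normal $v$ at $z\in\cK\cap\cU$, Lemma~\ref{lem:const}(b) gives
\begin{equation}\label{eq:mult}
\|u-\hat u(z)\|=\|B(z)^*(\nabla L(z,u)+v)\|\le M\|\nabla L(z,u)+v\| .
\end{equation}

\begin{lemma}\label{lem:phase1}
The multiplier phase ends after at most $18M\alpha/\tau^2$ projections. Its iterates lie in $\cT$ and their path has length at most $18M/\tau$. The triple $(w,u,\nu)$ produced by any round satisfies
\begin{equation}\label{eq:round}
w\in\cT\cap\Pi(w+\nu),\quad\|\nu\|\le1,\quad\|u\|\le2M^2,\quad\|c(w)\|\le5M^{-6},\quad f(w)\le f_0+1/M .
\end{equation}
The last triple also satisfies
\begin{equation}\label{eq:last}
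\|\nabla L(w,u)+\alpha\nu\|\le3\tau,\qquad\|c(w)\|\le4\tau M^{-6}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega=M^{-2}$ and $\Phi_k=L_\rho(w^k,u^k)+\omega\delta_{k-1}^2$. We show by induction that every round starts with
\begin{equation}\label{eq:ind}
w^k\in\cT,\qquad\|u^k\|\le2M^2,\qquad\Phi_k\le f_0+\omega .
\end{equation}
This is true for $k=0$. Assume it for round $k$.

\emph{Location of the iterates.} Call $z$ \emph{good} if $z\in\cK\cap\cU$ and $\Psi_k(z)\le f_0+2\omega$. The point $w^k$ is good. Since $\ip{u^k}c\ge-\frac\rho4\|c\|^2-\|u^k\|^2/\rho$ and $\|u^k\|^2/\rho\le\omega$, we have
\[
\Psi_k(z)\ge f(z)+\tfrac\rho4\|c(z)\|^2+\tfrac12\|z-w^k\|^2-\omega .
\]
Together with $f\ge f_0-M$, this shows that good points satisfy
\begin{equation}\label{eq:good}
f(z)\le f_0+\tfrac1M,\quad\|c(z)\|\le\tfrac1M,\quad\|z-w^k\|\le\sqrt{3M},\quad\Psi_k(z)\ge f_0-M-\omega .
\end{equation}
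By Lemma~\ref{lem:const}(c) they lie in $\cT$.

Consider a step $\Delta=z^+-z$ from a good point. We have $\|d\|\le M+M(2M^2+\rho/M)+\sqrt{3M}+1\le2\rho$. Comparing $z^+$ with $z$ in the projection gives $\ip d\Delta+\frac\alpha2\|\Delta\|^2\le0$, so $\|\Delta\|\le4\rho/\alpha\le1/M$. On the ball of radius $1/M$ about $z$ we have $\|c\|\le2$. There $\nabla\Psi_k$ has Lipschitz constant at most $M+2M^3+\rho(M^2+2M)+1\le\alpha/2$. Therefore
\[
\Psi_k(z^+)\le\Psi_k(z)-\tfrac\alpha4\|\Delta\|^2+\tfrac\tau8\|\Delta\| .
\]
The last term is at most $\frac\alpha8\|\Delta\|^2$ if $\alpha\|\Delta\|>\tau$. Otherwise it is at most $\tau^2/\alpha\le\omega$, and the round ends. Hence all iterates of the round are good, and the round is finite by \eqref{eq:good}. If $\Sigma_k$ is the sum of its squared step lengths, then
\begin{equation}\label{eq:descent}
L_\rho(w^{k+1},u^k)+\tfrac12\delta_k^2+\tfrac\alpha8\Sigma_k\le L_\rho(w^k,u^k)+\tau^2/\alpha .
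\end{equation}

\emph{Change of the multiplier.} By construction $w^{k+1}\in\Pi(w^{k+1}+\nu^{k+1})$ and $\|\nu^{k+1}\|\le\|d\|/\alpha\le1$. In the last step of the round $\alpha\nu^{k+1}=-d-\alpha\Delta$, so $\|\nabla\Psi_k(w^{k+1})+\alpha\nu^{k+1}\|\le\frac\tau2+\frac\tau8+\tau$. Allowing for the error in step 3, we obtain
\begin{equation}\label{eq:res}
\|\nabla L(w^{k+1},u^{k+1})+\alpha\nu^{k+1}\|\le\delta_k+2\tau .
\end{equation}
By \eqref{eq:mult}, $\|u^{k+1}-\hat u(w^{k+1})\|\le M(\delta_k+2\tau)$. Thus $\|u^{k+1}\|\le M^2+M(\sqrt{3M}+2)\le2M^2$ and $\rho\|c(w^{k+1})\|\le5M^2$. This proves \eqref{eq:round}.

Put $\mu_k=\max\{\delta_k,\delta_{k-1},\tau\}$. We have $\|u^k-\hat u(w^k)\|\le M^2\mu_k$. This follows from the previous round if $k\ge1$, and from $u^0=0$ and $\delta_{-1}=1$ if $k=0$. The Lipschitz property of $\hat u$ now gives $\|u^{k+1}-u^k\|\le(3M+3M^2)\mu_k$. Hence
\begin{equation}\label{eq:du}
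\|u^{k+1}-u^k\|\le4M^2\mu_k,\qquad\rho\|c(w^{k+1})\|\le4M^2\mu_k .
\end{equation}
If the phase ends in this round, then $\mu_k=\tau$, and \eqref{eq:res} and \eqref{eq:du} give \eqref{eq:last}.

\emph{Decrease of the potential.} If the phase continues, then $\tau^2<\mu_k^2\le\delta_k^2+\delta_{k-1}^2$. The multiplier update raises $L_\rho$ by $\ip{u^{k+1}-u^k}{c(w^{k+1})}\le16M^{-4}\mu_k^2$. This amount plus $\tau^2/\alpha$ is at most $\omega\mu_k^2$. So \eqref{eq:descent} yields
\[
\Phi_{k+1}\le\Phi_k-(\tfrac12-2\omega)\delta_k^2-\tfrac\alpha8\Sigma_k\le\Phi_k-\tfrac14\delta_k^2-\tfrac\alpha8\Sigma_k,
\]
which completes the induction.

\emph{Counting.} By \eqref{eq:good}, $\Phi_k\ge\Psi_k(w^k)\ge f_0-M-\omega$. The sum of $\frac14\delta_k^2+\frac\alpha8\Sigma_k$ over the nonfinal rounds is thus at most $M+2\omega$. Each of them has $\delta_k^2+\delta_{k-1}^2>\tau^2$, so there are at most $(1+8(M+2\omega))/\tau^2\le9M/\tau^2$ of them. In the final round, \eqref{eq:good} and \eqref{eq:descent} give $\frac\alpha8\Sigma_k\le M+3\omega$. Altogether $\sum_k\Sigma_k\le17M/\alpha$.

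All steps but one per round are longer than $\tau/\alpha$. The number of steps is therefore at most $17M\alpha/\tau^2+9M/\tau^2+1\le18M\alpha/\tau^2$. The Cauchy--Schwarz inequality gives the bound on the path length.
\end{proof}

\subsection{Restoration Phase}
We first show that a step in the range of $B$ leaves $\cK$ only to second order. The argument is the one behind the Bony--Brezis invariance theorem.

\begin{lemma}\label{lem:tangent}
Let $z\in\cK$ and $\xi\in\R^p$, and suppose the ball of radius $2M\|\xi\|$ about $z$ lies in $\cU$. Then $\dist(z+B(z)\xi,\cK)\le M^2\|\xi\|^2$.
\end{lemma}
\begin{proof}
Let $b=B(z)\xi$. The function $\phi(t)=\dist(z+tb,\cK)$ is Lipschitz and $\phi(0)=0$. Suppose it is differentiable at $t\in(0,1)$. If $\phi(t)=0$, then $\phi'(t)=0$. Otherwise take $z'\in\Pi(z+tb)$. Then $v=(z+tb-z')/\phi(t)$ is a unit proximal normal at $z'$, and $\|z'-z\|\le2t\|b\|$. Since $\phi(t')\le\|z+t'b-z'\|$ with equality at $t'=t$,
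\[
\phi'(t)=\ip vb=\ip v{(B(z)-B(z'))\xi}\le2tM^2\|\xi\|^2 .
\]
Integrating over $[0,1]$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:phase2}
Start the restoration phase from a triple satisfying \eqref{eq:round}, and let $\theta=M^{-5}$. Its iterates $z_j$ are well defined and converge to a feasible point $z^*$, with
\[
\max\{\|c(z_j)\|,\|z_j-z^*\|\}\le(1+\theta)^{-j/2}.
\]
The iterates and the limit lie in $\cK$ and satisfy $\ell(z)\le R^2$ and $\|z-w\|\le\sqrt2R$.
\end{lemma}
\begin{proof}
We may assume $c(w)\ne0$. By \eqref{eq:normal}, $\ell(z)\ge\frac12\|z-w\|^2$ on $\cK$. Put $S(z)=R^2-\ell(z)$. We have $R\le5M^{-3}$, and the initial ratio is $t_0=1/(M^3R)$.

Suppose the current iterate has $S(z)>0$ and $0<t=\kappa t_0$ with $\kappa\le1$. Then
\[
\|z-w\|\le\sqrt2R,\qquad r=tS(z)\le\kappa\|c(w)\|,\qquad rt\le\kappa M^{-6}.
\]
It follows that $\|\nabla h(z)\|\le Mr+2rt\le\kappa M^{-4}$, and the next iterate $z^+$ satisfies $\|z^+-z\|\le\kappa M^{-6}$. These points lie well inside the ball of radius $1/M$ about $w$. On that ball $\nabla h$ has Lipschitz constant at most $M^2+2M+2\le2M^2$. By the definition of $z^+$,
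\begin{equation}\label{eq:model}
h(z^+)-h(z)\le\ip{\nabla h(z)}{z'-z}+M^2\|z'-z\|^2\qquad\text{for all }z'\in\cK .
\end{equation}

Take $\xi=-\theta c(z)$ and $z'\in\Pi(z+B(z)\xi)$. Then $\|z'-z\|\le2M\theta r\le M^{-6}$, and Lemma~\ref{lem:tangent} gives $\|z'-z-B(z)\xi\|\le M^2\theta^2r^2$. Because $B(w)^*\nu=0$,
\[
\|B(z)^*\nabla\ell(z)\|=\|2B(z)^*(z-w)-(B(z)-B(w))^*\nu\|\le3M\|z-w\|\le5MR .
\]
Using $JB=I$ and $tR\le M^{-3}$ in \eqref{eq:model}, we get
\[
h(z^+)-h(z)\le\theta r^2\big(-1+5M^{-2}+M^{-2}\theta+4M^4\theta\big)\le-\tfrac12\theta r^2 .
\]
Let $r_+=\|c(z^+)\|$. We have $h(z)-rtR^2=-r^2/2$ and $h(z^+)-rtR^2=r_+^2/2-rtS(z^+)$. Hence
\[
rt\,S(z^+)\ge\tfrac12r_+^2+\tfrac12(1+\theta)r^2\ge\sqrt{1+\theta}\;r\,r_+ .
\]
So $S(z^+)>0$, and the next ratio is at most $t/\sqrt{1+\theta}$.

By induction, $\kappa\le(1+\theta)^{-j/2}$ at iterate $j$. This bounds $\|c(z_j)\|$. The remaining steps have total length at most $3\theta^{-1}M^{-6}(1+\theta)^{-j/2}\le(1+\theta)^{-j/2}$. The claims about $z^*$ follow by continuity and the closedness of $\cK$.
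\end{proof}

\subsection{Overall Complexity}
We now combine the two phases.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{a:smooth} and \ref{a:nondeg} hold, let $M$ be as in Lemma~\ref{lem:const}, and let $\epsilon,\eta\in(0,1]$. After at most
\[
18M^{20}\epsilon^{-2}+\lceil4M^5\log(1/\eta)\rceil
\]
projections onto $\cK$, Algorithm~\ref{alg} is within $\eta$ of its output $z^*$ and has $\|c\|\le\eta$. The output is a $(2M^{11},\epsilon)$-proximal KKT point with $\|u\|\le2M^2$. Every feasible $z'$ satisfies
\begin{equation}\label{eq:value}
f(z')-f(z^*)\ge\max\{-2M,\ -\epsilon^2-3M^{11}\|z'-z^*\|^2\}.
\end{equation}
\end{theorem}
\begin{proof}
The count follows from Lemmas~\ref{lem:phase1} and \ref{lem:phase2}. Let $z$ be $z^*$ or any restoration iterate. By \eqref{eq:last}, $R\le4\tau M^{-3}$. On the ball of radius $1/M$ about $w$, the map $\nabla L(\cdot,u)$ is $3M^3$-Lipschitz. Thus $\|\nabla L(z,u)+\alpha\nu\|\le3\tau+3\sqrt2M^3R\le20\tau$. For $z'\in\cK$, \eqref{eq:normal} and $\ell(z)\le R^2$ give
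\[
\ip\nu{z'-z}\le\tfrac12\|z'-w\|^2+\ell(z)-\|z-w\|^2\le\|z'-z\|^2+R^2 .
\]
Consequently
\[
\ip{\nabla L(z,u)}{z'-z}\ge-20\tau\|z'-z\|-\alpha\|z'-z\|^2-\alpha R^2\ge-2\alpha\|z'-z\|^2-17M^5\tau^2 .
\]
Since $17M^5\tau^2\le\epsilon^2$, this is \eqref{eq:cert} with $\Lambda=2M^{11}$.

Now let $z'$ be feasible. Then $f(z')\ge f_0-M$ because $\cL\subseteq\cT$, while $f(z^*)\le f(w)+\sqrt2MR\le f_0+1$. This gives the first bound in \eqref{eq:value}, which implies the second when $\|z'-z^*\|>1/(2M)$. Otherwise both points lie in the ball above. The second bound then follows from \eqref{eq:cert} and the Lipschitz bound on $\nabla L(\cdot,u)$, because $L(\cdot,u)=f$ at feasible points.
\end{proof}

\begin{remark}
The value of $M$ need not be known. Try $M=10,20,40,\dots$ with the above budget of projections, and abandon a trial if the denominator in step 5 is not positive. Accept a trial when $\|c(z)\|\le\eta$, $\|u\|\le2M^2$, and \eqref{eq:cert} holds with $\Lambda=2M^{11}$. By the proof, every valid $M$ is accepted. The budgets grow geometrically, so the order of the total cost is unchanged.
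\end{remark}

Our main result is the specialization to the matrix model.

\begin{theorem}\label{thm:matrix}
Let $F,G,H,g$ have locally Lipschitz derivatives, and let $X^0$ be feasible for \eqref{eq:matrix}. Suppose the set of feasible $X$ with $F(X)\le F(X^0)$ is bounded, and that one of the following holds:
\begin{enumerate}
\item[(i)] each such $X$ has a factorization at which the decomposed model satisfies the LICQ;
\item[(ii)] $g$ is affine and each such $X$ satisfies (N).
\end{enumerate}
Then there is a constant $\Lambda$ such that, for all $\epsilon,\eta\in(0,1]$, Algorithm~\ref{alg} computes to accuracy $\eta$, in $\cO(\epsilon^{-2}+\log(1/\eta))$ steps, a feasible matrix $X$ with these properties:
\begin{enumerate}
\item[(a)] $X$ satisfies \eqref{eq:primal};
\item[(b)] for every frame $Q$ of $X$, $(Q,\sigma(X))$ is an $(\epsilon,\epsilon)$-approximate KKT point of the decomposed model.
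\end{enumerate}
A step uses $\cO(1)$ first-order evaluations and one matrix factorization, plus an isotonic regression in case (i) or a projection onto a polyhedron in $\R^n$ in case (ii). As $\epsilon\to0$ the outputs stay bounded, and every accumulation point satisfies \eqref{eq:primal} with $\epsilon=0$. In particular, $F$ has no descent direction in the tangent cone of the feasible set at such a point.

Likewise, consider the block manifold model in (III), with locally Lipschitz derivatives and the LICQ on a bounded initial level set. An $(\epsilon,\epsilon)$-approximate KKT point is computed to accuracy $\eta$ with $\cO(\epsilon^{-2}+\log(1/\eta))$ projections onto $\cM$.
\end{theorem}
\begin{proof}
Use instance (I), (II) or (III), respectively. Assumption~\ref{a:nondeg} holds by Proposition~\ref{prop:licq} or \ref{prop:affine}. The outputs and multipliers in Theorem~\ref{thm:general} are bounded independently of the tolerance. Run the algorithm with tolerance $\epsilon/C$, where $C$ comes from Proposition~\ref{prop:implies}. This proves (b) and the last claim.

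The map from a feasible matrix to the corresponding point $z$ is Lipschitz on bounded sets. So the second bound in \eqref{eq:value} gives \eqref{eq:primal} for $\|Y-X\|\le1$, and the first gives it for $\|Y-X\|>1$. Since $\Lambda$ is fixed, \eqref{eq:primal} passes to the limit.
\end{proof}

\subsection{Evaluation Complexity}
The multiplier phase may take order $\epsilon^{-2}$ steps, but its path has length only $\cO(1/\epsilon)$. A local model of the data can therefore serve for many steps. Reusing derivatives in this way is related to the lazy Hessians of \cite{DCJ}.

\begin{theorem}\label{thm:eval}
In Theorems~\ref{thm:general} and \ref{thm:matrix}, suppose the problem functions have locally Lipschitz $q$-th derivatives, where $q\ge1$. The same conclusions can be obtained with
\[
\cO\big(\epsilon^{-(q+1)/q}+\log(1/\eta)\big)
\]
evaluations of these functions and their derivatives up to order $q$. The bound also holds with first-order evaluations only, at the cost of a factor depending on $q$ and $\dim\cE$. If the functions are merely $C^2$, then $o(\epsilon^{-2})+\cO(\log(1/\eta))$ first-order evaluations suffice.
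\end{theorem}
\begin{proof}
Use exact evaluations in the restoration phase. The multiplier phase needs only $\mathcal D=(\nabla f,c,J)$ at its iterates. There $\|u^k\|\le2M^2$ and $\|c\|\le1$, so an error of $\tau M^{-11}$ in each component of $\mathcal D$ meets the tolerances of steps 2 and 3.

Replace $\mathcal D$ by its Taylor polynomial of degree $q-1$ at an anchor $a\in\cT$, initially $w^0$. Within distance $\varrho\le1$ of $a$ the error is $\cO(\varrho^q)$, uniformly over the compact set $\cT$. It is small enough when $\varrho$ is a suitable constant multiple of $\tau^{1/q}$. Whenever an iterate is farther than $\varrho$ from the anchor, make it the new anchor. By the path length bound in Lemma~\ref{lem:phase1}, the number of anchors is at most $1+18M/(\tau\varrho)=\cO(\epsilon^{-(q+1)/q})$.

For first-order evaluations, fix points $\zeta_i$ in the unit ball of $\cE$ that are unisolvent for polynomials of degree $q-1$, and interpolate $\mathcal D$ at the points $a+\varrho\zeta_i$. Interpolation reproduces the Taylor polynomial, and its operator norm for the supremum norm on the ball does not depend on $a$ or $\varrho$. The error therefore grows only by a constant factor.

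For $C^2$ functions, $\mathcal D$ is $C^1$, so affine interpolation has error $o(\varrho)$ uniformly over $\cT$. We can then choose $\varrho$ with $\varrho/\tau\to\infty$ as $\tau\to0$, which gives $o(\tau^{-2})$ anchors.
\end{proof}

For methods using $q$ derivatives, $(q+1)/q$ is the best dimension-free exponent even without constraints \cite{Birgin,CDHS}. Theorem~\ref{thm:eval} saves evaluations only; the bound on factorizations remains that of Theorem~\ref{thm:matrix}.

\section{Conclusion}
We have shown that the rate $\cO(1/\epsilon^2)$ holds for the general constrained matrix model itself, with every factorization counted and with repeated eigenvalues allowed. The proof rests on the Lipschitz tangent fields carried by the graph of the spectral map. They keep the multipliers stable and let feasibility be restored without losing stationarity.

Our parameters were chosen for a short proof and are very conservative, and we report no numerical experiments. An adaptive implementation is a natural next step. It also remains open whether higher smoothness can reduce the number of factorizations, and whether the approach extends to the tensor models mentioned in \cite{GLZ}.

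\appendix
\section{Hardness under the MFCQ}\label{sec:hard}
In Theorem~\ref{thm:general}, both $\Lambda$ and the work are polynomial in $M$, which Remark~\ref{rem:poly} ties to a quantitative LICQ. The next result shows that reaching \eqref{eq:primal} with polynomial $\Lambda$ and $1/\epsilon$ is NP-hard under a quantitative MFCQ. Placing a hard problem at the apex of a cone is an idea of Murty and Kabadi \cite{MK}.

Take a simple graph with $n\ge2$ vertices and Laplacian $A$, and an integer $1\le k\le n^2/4$. Put $C=\frac{4k-2}nI-A$ and $\delta=1/(144n^5)$. Over symmetric matrices, consider
\begin{equation}\label{eq:hard}
\min\;\ip CX\quad\text{s.t.}\quad\Tr X\le n,\quad nX_{ii}\le(1+\delta)\Tr X\ \ \forall i,\quad\sigma_2(X)\le(1+\delta)\sigma_n(X).
\end{equation}

\begin{theorem}
The feasible set of \eqref{eq:hard} is compact and contains $I/2$. Its decomposed model satisfies the MFCQ everywhere, with a margin that is inverse polynomial in $n$. Let $\Lambda\ge1$ and $0<\epsilon\sqrt\Lambda\le1/(9n^3)$, and let a feasible $X$ satisfy \eqref{eq:primal}. Then the graph has a cut with at least $k$ edges if and only if $\Tr X>\epsilon/\sqrt\Lambda$.
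\end{theorem}
\begin{proof}
The spectral constraint forces $X\succeq0$, so $\|X\|\le\Tr X\le n$. For each fixed $Q$ the constraints are affine in $y$, and $y=\frac12\mathbf 1_n$ satisfies those of \eqref{eq:hard} with margin at least $\delta/2$. A strictly decreasing perturbation of this vector satisfies them and the ordering constraints with an inverse polynomial margin, for every $Q$. The direction toward it verifies the MFCQ.

The absolute entries of $C$ sum to at most $3n^2$. For $s\in\{\pm1\}^n$, we have $s^\top Cs\le-2$ if the cut defined by $s$ has at least $k$ edges, and $s^\top Cs\ge2$ otherwise. Put $a=\Tr X/n$ and $a_0=\epsilon/(n\sqrt\Lambda)$.

Suppose there is no such cut. Averaging over $s$ gives $\Tr C\ge2$. We claim that $\ip CY\ge\Tr Y/n$ for all feasible $Y$. By scaling, assume $\Tr Y=n$. Write $Y=xx^\top+tI+E$ with $t=\sigma_n(Y)\in[0,1]$ and $0\preceq E\preceq\delta I$. Since $1-(n-1)\delta\le Y_{ii}\le1+\delta$, we have $|x_i^2-(1-t)|\le n\delta$. So $|x_i-\sqrt{1-t}\,s_i|\le\sqrt{n\delta}$ for a sign vector $s$. Each entry of $Y$ is then within $4\sqrt{n\delta}=1/(3n^2)$ of the corresponding entry of $(1-t)ss^\top+tI$. This gives $\ip CY\ge2-1$, as claimed.

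If $a>a_0$, apply \eqref{eq:primal} with $Y=(1-a_0/a)X$. By the claim, $a_0\le\epsilon^2+\Lambda n^2a_0^2=2\epsilon^2$. This means $2n\epsilon\sqrt\Lambda\ge1$, which is false. Hence $a\le a_0$.

Conversely, suppose $s$ defines a cut with at least $k$ edges and $a\le a_0$. Then $|X_{ij}|\le(1+\delta)a_0$, so $\ip CX\ge-4n^2a_0$. The matrix $Y=3n^2a_0ss^\top$ is feasible, with $\ip CY\le-6n^2a_0$ and $\|Y-X\|\le4n^3a_0$. Now \eqref{eq:primal} gives $2n^2a_0\le17n^4\epsilon^2$. This means $17n^3\epsilon\sqrt\Lambda\ge2$, which is again false.
\end{proof}

\end{document}
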